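\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\tilde b}
\newcommand{\Bt}{\widetilde B}
\newcommand{\im}{\mathrm{i}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

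\title{Roving server networks in heavy traffic:\\ averaging under first moments and the range of the Gamma limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady state of a network of gated or exhaustive queues with one cyclic server, renewal arrivals, customer routing and nonzero switch-over times, as the load $\rho$ tends to one. Assuming only finite means, we prove that queue lengths, waiting times and the time spent along a fixed path factorise into the total workload and an independent fluid variable. The Gamma limits that Boon, Van der Mei and Winands proved for queue lengths under Poisson arrivals, and conjectured in general, hold if and only if the interarrival and service times have finite variance. Otherwise the workload may be replaced by that of a queue without switch-overs, provided that the switch-over times or the interarrival times have finite variance. A dominant regularly varying service or interarrival tail, with tail index in $(1,2)$, gives a Mittag-Leffler or an exponential factor. For finite variances we also treat long paths whose service is spread evenly over $n\to\infty$ cycles. Their limit is a time average of a square-root diffusion, which reduces to the Gamma law when $(1-\rho)n\to0$.
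\end{abstract}

\section{Introduction}

This paper is about the heavy-traffic (HT) behaviour of a network in which one server attends $N$ queues in cyclic order. Customers enter according to renewal processes and move between the queues at random until they leave. The model, which is due to Sidi et al.\ \cite{SLF} for Poisson arrivals, includes polling systems, tandem queues with a shared server and production systems with rework. What matters to a customer is the path time, that is, the time from entrance to exit along a given route.

Boon, Van der Mei and Winands \cite{BMW} conjectured that the stationary queue lengths, waiting times and path times, multiplied by $1-\rho$, converge to the product of a Gamma variable and an independent variable derived from a fluid model. They assume finite second moments throughout. Their Theorem~A.1 proves the statement for the length of one queue under Poisson arrivals. The proof uses multi-type branching processes, which are not available for renewal arrivals, and it does not cover waiting times or path times.

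The conjectures rest on the Heavy-Traffic Averaging Principle (HTAP). For polling systems without routing, Coffman et al.\ \cite{CPR95,CPR98} proved this principle for two queues, and Jennings \cite{Jen} for any number of queues without switch-over times. These are results on diffusion-scaled processes over finite horizons. In steady state, Van der Mei \cite{Mei} obtained Gamma limits for Poisson arrivals. For renewal arrivals, Van der Mei and Winands \cite{MW} found the limiting mean delay under gated service, and Olsen and Van der Mei \cite{OM} conjectured the distribution. All of this work assumes finite variances. With infinite variance, HT limits are known for the $GI/G/1$ queue (Boxma and Cohen \cite{BC}) and for a two-queue model whose server switches independently of the workload \cite{SBKN}.

Our first contribution is a steady-state HTAP that needs finite means only (Theorem~\ref{th:avg}). It covers the joint queue lengths, the waiting times and the path times. It does not presuppose a diffusion limit, or indeed that the workload has a limit under any scaling.

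The second contribution identifies the workload factor. For finite interarrival and service variances, Theorem~\ref{th:fin} proves all five conjectures of \cite{BMW}, and it needs only first moments of the switch-over times. Theorem~\ref{th:inf} shows that this variance condition is necessary and describes what happens without it. If the switch-over times or the interarrival times have finite variance, the switch-overs then disappear from the asymptotics, with no regularity assumption on the tails. When a regularly varying service or interarrival tail dominates, the limit is explicit.

The third contribution lets the path grow with the load (Theorem~\ref{th:long}). For finite variances, and paths that spread their service evenly over $n\to\infty$ cycles, we find the limit for every rate of growth of $n$. It departs from the formula of \cite{BMW} once $n$ is of order $1/(1-\rho)$.

Several ideas in the proofs come from earlier work. The use of attracting fluid trajectories is due to Bramson \cite{Bra}, and the description of visits by stochastic matrices to Jennings \cite{Jen}. Exponential test functions involving residual interarrival times are taken from Braverman et al.\ \cite{BDM}; they give an approximate form of the work decomposition of Boxma and Groenendijk \cite{BG}. For long paths we use the time-change representation of Caballero et al.\ \cite{CPU}. Higher moments are avoided by observing the network on the random time scale set by its own content, and then returning to stationary laws through an inequality for Palm measures (Lemma~\ref{lem:sample}).

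Section~\ref{sec:model} describes the model. Section~\ref{sec:ht} introduces the fluid model and states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Model and notation}\label{sec:model}

The server visits $Q_1,\dots,Q_N$, $N\ge2$, cyclically. Each queue is served in order of arrival. It is either gated (a visit serves the customers found at its beginning) or exhaustive (a visit lasts until the queue is empty). A service at $Q_i$ takes a time $B_i>0$ with mean $b_i$. The customer then joins the end of $Q_j$ with probability $p_{i,j}$ or leaves with probability $p_{i,0}$. The matrix $(p_{i,j})_{i,j\ge1}$ has spectral radius less than one. Moving from $Q_i$ to the next queue takes a time $R_i\ge0$ with mean $r_i$, also when the network is empty, and $r:=\sum_i r_i>0$.

Let $\cE$ be the set of queues with external arrivals, numbered so that $1\in\cE$. For $i\in\cE$ the interarrival times are distributed as $A_i=\hat A_i/\rho$, where $\hat A_i>0$ does not depend on $\rho$. Put $\hat\lambda_i=1/\E[\hat A_i]$ for $i\in\cE$, $\hat\lambda_i=0$ otherwise, and $\lambda_i=\rho\hat\lambda_i$. All these times and the routing decisions are independent. \emph{All times have finite means, and no other moment is assumed unless stated.} Simultaneous events are processed in a fixed order: external arrivals by index, then a service completion, then moves of the server.

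Let $\hat\gamma_i=\hat\lambda_i+\sum_j\hat\gamma_jp_{j,i}$, $\gamma_i=\rho\hat\gamma_i$ and $\hat\rho_i=\hat\gamma_ib_i$. We assume that every $\hat\gamma_i$ is positive and that $\sum_i\hat\rho_i=1$, so that the load is $\rho$. Write $\eps=1-\rho$. All limits are for $\rho\uparrow1$. The total service still to be given to a customer who joins $Q_i$ is $\Bt_i$. Its mean satisfies $\bt_i=b_i+\sum_jp_{i,j}\bt_j$, and $\sum_i\hat\lambda_i\bt_i=1$.

\paragraph{Steady state.}
The Markov state $\Xi(t)$ consists of the queue-length vector $L(t)$, the position of the server, the number of customers in front of the gate, the residual time $a_0(t)$ of the current service or switch-over, and the residual interarrival times $a_i(t)$, $i\in\cE$. As in \cite{BMW}, the network is taken to be in steady state. For each $\rho$ we may use any invariant law of $\Xi$; uniqueness is not needed. Appendix~\ref{app:exist} shows that one exists whenever the interarrival distributions have no atoms.

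\paragraph{Performance measures.}
Let $L=L(0)$. Let $V=V(0)$ be the workload, meaning all service that the customers now present will still receive. If $I(s,t]$ is the total service requirement of the external customers arriving in $(s,t]$, then
\[
V_0(t)=\sup_{s\le t}\big(I(s,t]-(t-s)\big)\le V(t)
\]
is the workload of an ordinary single-server queue with the same input and no switch-overs.

The time that an arbitrary customer spends in $Q_i$ during one stay is $W_i$. It includes the service time, which does not affect the limits. A \emph{path} is a sequence $\pi=(i_1,\dots,i_M)$ with $i_1\in\cE$ and $p_\pi:=p_{i_1,i_2}\cdots p_{i_{M-1},i_M}p_{i_M,0}>0$. The time in the network of an arbitrary customer with path $\pi$ is $W_\pi$. The word ``arbitrary'' refers to Palm distributions.

Since the right scaling is not known in advance, we compare distributions on all scales at once.

\begin{definition}
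For random vectors $X,X'$ in $[0,\infty)^d$ that depend on $\rho$, write $X\simeq X'$ if
\[
\sup_{y>0}\big|\E f(X/y)-\E f(X'/y)\big|\to0
\]
for every continuous $f$ with compact support in $[0,\infty)^d$.
\end{definition}

Thus, for any constants $y_\rho$, if one of $X/y_\rho$ and $X'/y_\rho$ converges in distribution, then the other has the same limit.

\section{HT asymptotics}\label{sec:ht}

\subsection{Fluid model}

We use the periodic fluid model of \cite{BMW}, with cycle length one.

\paragraph{Amount of fluid.}
Put $s_0=0$, $s_k=\hat\rho_1+\dots+\hat\rho_k$ and $s_{k+N}=s_k+1$. During $(s_{k-1},s_k)$ the server is at $Q_k$. Fluid then leaves $Q_k$ at rate $1/b_k$ and enters $Q_i$ at rate $\hat\gamma_{i,k}=\hat\lambda_i+p_{k,i}/b_k$. Let $\ell_i(u)$ be the continuous function with these rates of change and with
\[
\ell_i(s_i)=\hat\rho_i\hat\gamma_{i,i}\quad(Q_i\text{ gated}),\qquad \ell_i(s_i)=0\quad(Q_i\text{ exhaustive}).
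\]
It has period one, because $\sum_k\hat\rho_k\hat\gamma_{i,k}=\hat\gamma_i$. Since $\sum_i\hat\gamma_{i,k}\bt_i=\bt_k/b_k$, the fluid workload
\[
\delta:=\bt\cdot\ell(u)
\]
is a positive constant. Put $\mathcal L=\ell(U)$, with $U$ uniform on $[0,1]$.

\paragraph{Waiting times and path times.}
Let $d_i(u)$ be the outflow from $Q_i$ during $[0,u]$. Fluid that enters $Q_i$ at time $u$ leaves at time
\[
\phi_i(u)=\inf\{v\ge u:\ d_i(v)\ge d_i(u)+\ell_i(u)\}.
\]
Let $U_i$ have density $\hat\gamma_{i,k}/\hat\gamma_i$ on $(s_{k-1},s_k)$, $k=1,\dots,N$, and define
\[
\cW_i=\phi_i(U_i)-U_i,\qquad \cW_\pi=\phi_{i_M}\circ\dots\circ\phi_{i_1}(U)-U.
\]
These are the standardised fluid waiting and path times of \cite{BMW}. From now on $(Y,\cY)$ stands for any of the pairs
\[
(L,\mathcal L),\qquad (W_i,\cW_i),\qquad (W_\pi,\cW_\pi)\quad\text{with $\pi$ fixed}.
\]
In every product, $\cY$ is independent of the other factor.

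\subsection{Original model: Finite means}

\begin{theorem}\label{th:avg}
Assume only that the interarrival, service and switch-over times have finite means. Then $V\to\infty$ in probability and
\[
Y\simeq \frac{V}{\delta}\,\cY .
\]
\end{theorem}

It remains to find the law of $V$. This is governed by
\[
\sigma^2=\sum_{i\in\cE}\hat\lambda_i\Big(\Var[\Bt_i]+(\hat\lambda_i\bt_i)^2\Var[\hat A_i]\Big)\in[0,\infty].
\]
Every queue is used, and the length of a route has a geometric tail. Hence $\sigma^2<\infty$ if and only if all $\hat A_i$ and all $B_i$ have finite variance.

\subsection{Original model: Finite variance}

Put $\alpha=2r\delta/\sigma^2$ and $\mu=2/\sigma^2$. Let $G$ and $\Gamma$ be Gamma variables with rate $\delta\mu$ and shapes $\alpha$ and $\alpha+1$, respectively. If $\sigma^2=0$, put $G=\Gamma=r$.

\begin{theorem}\label{th:fin}
Let $\sigma^2<\infty$.
\begin{enumerate}
\item[(a)] $\eps V\dto\delta\Gamma$ and $\eps Y\dto\Gamma\cY$.
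\item[(b)] Multiplied by $\eps$, the length of an arbitrary cycle converges in distribution to $G$, and the workload at its beginning to $\delta G$.
\item[(c)] If the switch-over times have finite variance too, then $\eps\,\E[Y]\to\big(r+\frac{\sigma^2}{2\delta}\big)\E[\cY]$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain Conjectures 3.2--3.5 and 3.7 of \cite{BMW}. Part (c) contains their Corollary~3.6, which was conditional on these conjectures.

\subsection{Original model: Infinite variance}

Define the combined tails
\[
\bar F_B(x)=\sum_{j=1}^N\hat\gamma_j\P(B_j>x),\qquad
\bar F_A(x)=\sum_{i\in\cE}\hat\lambda_i\P(\hat\lambda_i\bt_i\hat A_i>x),
\]
and put $k_\nu=\int_0^\infty(1-e^{-x})x^{-\nu}\,dx$ for $1<\nu<2$.

\begin{theorem}\label{th:inf}
Let $\sigma^2=\infty$.
\begin{enumerate}
\item[(a)] $\eps|Y|\to\infty$ in probability.
\item[(b)] If all switch-over times have finite variance, or all interarrival times do, then
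\[
Y\simeq\frac{V_0}{\delta}\,\cY .
\]
\item[(c)] Let one of $\bar F_B,\bar F_A$, call it $\bar F$, be regularly varying with index $-\nu$, $1<\nu<2$, and let the other be $o(\bar F)$. Choose $y_\rho\to\infty$ with $k_\nu y_\rho\bar F(y_\rho)\sim\eps$. Then, with no further assumption on the switch-over times,
\[
\frac{Y}{y_\rho}\dto\frac{\Lambda}{\delta}\,\cY,\qquad
\E[e^{-\omega\Lambda}]=
\begin{cases}
1/(1+\omega^{\nu-1})&\text{if }\bar F=\bar F_B,\\
1/(1+\omega)&\text{if }\bar F=\bar F_A.
\end{cases}
\]
\end{enumerate}
\end{theorem}

So $\eps Y$ is tight exactly when $\sigma^2<\infty$. The right-hand side in (b) does not involve the switch-over times. For Poisson arrivals, Theorems~\ref{th:fin}(a) and~\ref{th:inf}(b) together cover all service and switch-over distributions with finite means. The two laws in (c) are those that Boxma and Cohen \cite{BC} found for the $GI/G/1$ queue.

\subsection{Increasing path lengths}

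Now let $\pi=(i_1,\dots,i_M)$ depend on $\rho$. Let $n_m$ count the indices $l<m$ for which either $i_{l+1}<i_l$, or $i_{l+1}=i_l$ and this queue is gated. The $m$-th service of the customer takes place $n_m$ cycles after the first. Put $n=n_M$. We assume that, for some constant $\beta$,
\begin{equation}\label{eq:even}
n\to\infty,\qquad \max_{j\le n}\Big|\sum_{m:\,n_m\le j}b_{i_m}-\beta j\Big|=o(n).
\end{equation}
Thus $\beta$ is the customer's mean service time per cycle. The condition holds, for instance, if the path repeats a fixed loop that spans at least one cycle.

\begin{theorem}\label{th:long}
Let $\sigma^2<\infty$, assume \eqref{eq:even}, and let $\eps n\to t_*\in[0,\infty]$. Let $X$ solve
\[
\delta\,dX(t)=\big(r+\beta-X(t)\big)\,dt+\sigma\sqrt{X(t)}\,d\mathsf B(t),\qquad X(0)=\Gamma,
\]
where $\mathsf B$ is a standard Brownian motion independent of $\Gamma$. Then
\[
\frac{\eps W_\pi}{n}\dto
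\begin{cases}
\Gamma&\text{if }t_*=0,\\[2pt]
\frac1{t_*}\int_0^{t_*}X(t)\,dt&\text{if }0<t_*<\infty,\\[2pt]
r+\beta&\text{if }t_*=\infty.
\end{cases}
\]
\end{theorem}

\begin{remark}
Since $\cW_\pi=n+O(1)$, the formula for fixed paths predicts the limit $\Gamma$. For $\sigma^2>0$ this prediction is right only if $t_*=0$. That is clear for $t_*=\infty$. For $0<t_*<\infty$ the limit has mean
\begin{equation}\label{eq:longmean}
r+\beta+\Big(\frac{\sigma^2}{2\delta}-\beta\Big)\frac{1-e^{-t_*/\delta}}{t_*/\delta},
\end{equation}
which differs from $\E[\Gamma]$ unless $\beta=\sigma^2/(2\delta)$. In that case $X$ is stationary with autocorrelation $e^{-t/\delta}$, so the limit has a smaller variance than $\Gamma$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Two parallel queues feeding a third}

Take Example 2 of \cite{BMW}: exhaustive service, Poisson arrivals with $\lambda_2=10\lambda_1$ and $\lambda_3=0$, routing $p_{1,3}=p_{2,3}=p_{3,0}=1$, mean service times $(1,1,5)$, and $r=4$. Then $\delta=205/242$. The variable $\cW_{(1,3)}$ is uniform on $[15/66,76/66]$, and $\cW_{(2,3)}$ on $[55/66,71/66]$. For deterministic service times $\sigma^2=6$, and Theorem~\ref{th:fin}(c) confirms the limiting scaled means $5.20$ and $7.20$ reported there.

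Now keep all means, but let $\P(B_3>x)\sim x^{-3/2}$. Theorem~\ref{th:inf}(c) applies with $y_\rho=(k_{3/2}/6)^2\eps^{-2}$. The path times are of order $\eps^{-2}$, and their limit no longer depends on $r$.

\subsection{Example 2: Repeated rework}

Let $\sigma^2<\infty$ and let $Q_1$ be gated, with $p_{1,1},p_{1,0}>0$. An item that is reworked $n$ times at $Q_1$ satisfies \eqref{eq:even} with $\beta=b_1$. If $n\ll1/\eps$, all its rounds take about the same random time $\Gamma/\eps$. If $n\gg1/\eps$, they take $(r+b_1)/\eps$ on average, whereas the mean cycle time is $r/\eps$. The item delays the other customers as an extra switch-over time would, and this in turn delays the item.

\section{Conclusions and suggestions for further research}\label{sec:concl}

The factorisation into workload and fluid variable requires only finite means. The Gamma form of the workload factor requires finite interarrival and service variances, and for paths as in \eqref{eq:even} it persists up to $o(1/\eps)$ cycles.

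Two questions are left open. First, we have not proved Theorem~\ref{th:inf}(b) when an interarrival time and a switch-over time both have infinite variance; Theorem~\ref{th:avg} and parts (a) and (c) do apply there. Second, Theorem~\ref{th:long} should have a counterpart for $\sigma^2=\infty$.

\appendix
\section*{Appendix}

\section{Proof of the averaging principle}\label{app:avg}

Steps 1--3 show that the network follows the periodic fluid model on its own time scale. Steps 4 and 5 convert this into Theorem~\ref{th:avg}. Step 6 applies the same argument to the ends of visits, for use in Appendix~\ref{app:work}.

\paragraph{Preliminaries.}
We take $\rho\ge1/2$ and a stationary version on the whole time axis. Each external stream is then a stationary renewal process. Tightness always refers to the family indexed by $\rho$. From Palm calculus \cite{BB} we use Little's law and the Campbell--Mecke formula: if $\Psi$ is a stationary random measure with intensity $\psi$ and Palm expectation $\E_\Psi$, and $\vartheta_t$ is the time shift, then
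\[
\E\int g(t,\vartheta_t\omega)\,\Psi(dt)=\psi\int\E_\Psi\, g(t,\omega)\,dt\qquad(g\ge0).
\]
We also use rate conservation: the increments of a stationary process have mean zero if they are integrable.

A customer's route and service times may be drawn on entrance, or one at a time when they are needed. The law of the network is the same, since the server never looks ahead. ``History'' refers to the second construction. Given the history, the remaining work of each waiting customer in $Q_i$ is an independent copy of $\Bt_i$. By the law of large numbers in $L^1$, for each $\zeta>0$ there is a constant $K_\zeta$ such that
\begin{equation}\label{eq:VL}
\E[V\mid\text{history}]=\bt\cdot L,\qquad \E\big[|V-\bt\cdot L|\ \big|\ \text{history}\big]\le\zeta|L|+K_\zeta
\end{equation}
at the end of a visit. At a fixed time the same holds after removing the customer in service.

The time scale of the network is
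\[
c(t)=\max\{1,\ \bt\cdot L(t)/\delta\},\qquad c=c(0).
\]

\paragraph{Step 1: The periodic fluid model attracts all others.}
Put $P_{k,j}=b_k\hat\gamma_{j,k}\bt_j/\bt_k$. This matrix is stochastic, and $P_{k,1}>0$ for all $k$ because $\hat\lambda_1>0$. Also $P_{1,1}<1$, since otherwise no customer would reach another queue. Hence $P_{k,k}=b_k\hat\gamma_{k,k}<1$ for all $k$.

Start the fluid dynamics from any $x\ge0$ with $\bt\cdot x=\delta$, any server position and any amount in front of the gate. A visit that finds an amount $x_k$ in $Q_k$ lasts $b_kx_k$ if it is gated, and $b_kx_k/(1-P_{k,k})$ if it is exhaustive.

\begin{lemma}\label{lem:fluid}
Uniformly in the initial state, the lengths of complete cycles are bounded away from $0$ and $\infty$, and the fluid vector at the $j$-th beginning of a visit to $Q_1$ tends to $\ell(0)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
The workload $\bt\cdot x$ stays equal to $\delta$, so visits have bounded length. A cycle serves all fluid present at its beginning, so it lasts at least $\delta\min_i b_i/\bt_i$.

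Consider the probability row vector $(\bt_ix_i/\delta)_i$. A visit to $Q_k$ multiplies it by the identity matrix with row $k$ replaced. The new row is $(P_{k,j})_j$ for gated service and $(P_{k,j}\one_{\{j\ne k\}}/(1-P_{k,k}))_j$ for exhaustive service. The product of these $N$ stochastic matrices has a positive first column. Indeed, state $k\ne1$ can move to $1$ at step $k$ and then stays there, while state $1$ can move to some $j\neq1$ at step $1$ and back at step $j$. By Doeblin's condition, the powers of the product converge to a matrix with identical rows. The vector corresponding to $\ell(0)$ is invariant, so it is the limit.
\end{proof}

\paragraph{Step 2: Rates and residual times.}

\begin{lemma}\label{lem:rates}
Customers join $Q_i$ at rate $\gamma_i$. The server is switching with probability $\eps$, and visits to each queue occur at rate $\eps/r$. All residual times $a_i(0)$ are tight. Finally, $c\to\infty$ and $V/(\delta c)\to1$ in probability.
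\end{lemma}

\begin{proof}
Services and switch-overs have finite intensities, as $b_i>0$ and $r>0$. By rate conservation for $L$, the service rates solve the traffic equations, so they equal $\gamma_i$. The server thus works with probability $\rho$ and switches with probability $\eps$, and cycles have rate $\eps/r$. For $i\in\cE$ the law of $\rho a_i(0)$ does not depend on $\rho$. Further,
\[
\P(a_0(0)>x)=\sum_i\gamma_i\E(B_i-x)^++\frac\eps r\sum_i\E(R_i-x)^+ .
\]
This gives tightness.

Fix $K$, and start from any state with $|L|\le K$ and $a_0\le K$. Each arrival stream is dominated by one with $\rho=1$ and zero delay, and $\hat\lambda_k<(1-p_{k,k})/b_k$ by Step 1. So the time until the next end of a visit is tight, uniformly over these states. Choose $T$ such that it is at most $T$ with probability at least $1/2$. Counting ends of visits in $(0,T]$ gives
\[
\P(|L|\le K,\ a_0(0)\le K)\le 2NT\eps/r\to0 .
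\]
Hence $c\to\infty$. The last claim follows from \eqref{eq:VL}, since the remaining work of the customer in service is tight.
\end{proof}

\paragraph{Step 3: The network on the time scale $c$.}

\begin{lemma}\label{lem:local}
Fix a path $\pi$. There are constants $K=K_\rho\to\infty$ with the following properties.
\begin{enumerate}
\item[(a)] $\P\big(\sup_{0\le t\le(K+2)c}|c(t)/c-1|>K^{-2}\big)\to0$.
\item[(b)] Let $\tau$ be the last beginning of a visit to $Q_1$ before time $Kc$. Write times as $\tau+cu$, count events from $\tau$ on, and divide numbers of customers by $c$. Then, in probability and locally uniformly in $u\ge0$, the queue lengths tend to $\ell(u)$, the departures from $Q_i$ to $d_i(u)$, and the external arrivals with path $\pi$ to $\hat\lambda_{i_1}p_\pi u$. For each $k$, both ends of the $k$-th switch-over after $\tau$ tend to $s_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
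Let $T_k(t)$ be the time spent serving $Q_k$ in $(0,t]$. Apply the strong law of large numbers to the interarrival, service and routing sequences after time $0$. Up to the factor $\rho$, their laws are fixed, and the initial residual times are tight. So, uniformly for $t$ up to any fixed multiple of $c$ and with errors $o_P(c)$,
\begin{itemize}
\item there are $\hat\lambda_it$ external arrivals at $Q_i$, and $\hat\lambda_{i_1}p_\pi t$ with path $\pi$;
\item there are $T_k(t)/b_k$ completions at $Q_k$, and $p_{k,i}T_k(t)/b_k$ transfers from $Q_k$ to $Q_i$.
\end{itemize}
The randomness of $c$ is harmless, because the strong law controls all large scales simultaneously.

Any fixed number of switch-overs takes a time $O_P(1)$. A gated visit that starts with $L_k$ customers therefore lasts $b_kL_k+o_P(c)$. During an exhaustive visit $L_k$ decreases at rate $(1-P_{k,k})/b_k$, up to $o_P(c)$, so the visit lasts $b_kL_k/(1-P_{k,k})+o_P(c)$. These relations are linear. By induction over the visits, the rescaled network stays within $o_P(1)$ of the fluid trajectory with the same initial state, for any fixed number of visits. By Lemma~\ref{lem:fluid}, boundedly many visits cover any fixed multiple of $c$.

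This proves (a) for fixed $K$, as the fluid workload is constant. Let $\Delta_{\rho,K}$ be the distance between the objects in (b) and their claimed limits, in a bounded metric for the stated convergence. The number of fluid cycles before time $K$ tends to infinity with $K$, and a fluid trajectory depends continuously on its starting vector. So Lemma~\ref{lem:fluid} gives $\lim_{K\to\infty}\limsup_{\rho\uparrow1}\E\Delta_{\rho,K}=0$. Now let $K_\rho$ increase slowly enough.
\end{proof}

\paragraph{Step 4: Back to stationary distributions.}
Let $w(u)=(1-|u-1|)^+$, and take $K$ from Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:sample}
Let $\Psi$ be a random measure with marks $H_t\in\R^d$, jointly stationary with the network, whose intensity $\psi$ tends to some $\hat\psi\in(0,\infty)$. Suppose that, for a fixed random vector $\cH$ and all bounded continuous $f$,
\begin{equation}\label{eq:window}
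\frac1c\int w(t/c-K)f(H_t)\,\Psi(dt)\to\hat\psi\,\E f(\cH)\quad\text{in probability}.
\end{equation}
Then, with $\cH$ independent of $c$,
\[
\E_\Psi F(\log c,H_0)-\E F(\log c,\cH)\to0,
\]
uniformly over all $F$ with values in $[0,1]$ and a given Lipschitz constant.
\end{lemma}

\begin{proof}
The Campbell--Mecke formula gives
\begin{equation}\label{eq:mecke}
\E\Big[\frac1c\int w(t/c-K)\one_{\{|c(t)/c-1|\le K^{-2}\}}F(\log c(t),H_t)\,\Psi(dt)\Big]
=\psi\,\E_\Psi\big[J\,F(\log c,H_0)\big],
\end{equation}
where
\[
J=\int\frac{w(t/c(-t)-K)}{c(-t)}\,\one_{\{|c(0)/c(-t)-1|\le K^{-2}\}}\,dt .
\]
Substitute $t=c(0)u$ and write $z=c(0)/c(-t)$. The integrand becomes $z\,w(zu-K)\one_{\{|z-1|\le K^{-2}\}}$. It vanishes unless $u-K$ lies in a fixed bounded interval, where it is at most $w(u-K)+O(1/K)$. Hence $J\le1+O(1/K)$, with a deterministic bound.

By \eqref{eq:window}, the weighted empirical measure of the marks converges weakly in probability, and hence in the bounded Lipschitz norm. Together with Lemma~\ref{lem:local}(a), this shows that the variable on the left of \eqref{eq:mecke} is $\hat\psi\,\E[F(\log c,\cH)\mid c]+o_P(1)$, uniformly in $F$. It is nonnegative, so its expectation is at least $\hat\psi\,\E F(\log c,\cH)-o(1)$. Therefore
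\[
\E_\Psi F(\log c,H_0)\ge\E F(\log c,\cH)-o(1).
\]
The same bound for $1-F$ gives the opposite inequality.
\end{proof}

\paragraph{Step 5: Proof of Theorem~\ref{th:avg}.}
In the coordinates of Lemma~\ref{lem:local}(b), the weight in \eqref{eq:window} is $w(u-\Theta)$, where $\Theta=K-\tau/c$ lies in $[0,2]$ with probability tending to one. These weights are $1$-Lipschitz and supported in $[0,4]$. As $\sum_{j\in\Z}w(u+j)=1$, integrating $w(\cdot-\Theta)$ against a measure of period one gives its mass per period, whatever $\Theta$ is. To check \eqref{eq:window} it thus suffices to identify the periodic limits of the rescaled measure and its marks.

\emph{Queue lengths.} Let $\Psi$ be Lebesgue measure and $H_t=L(t)/c(t)$. Lemma~\ref{lem:local} gives \eqref{eq:window} with $\cH=\mathcal L$.

\emph{Waiting times.} Let $\Psi$ count the customers joining $Q_i$, each marked by the length of the stay divided by $c(t)$. The rescaled measure tends to the fluid inflow, whose distribution function is $d_i+\ell_i$. A customer who joins at rescaled time $u$ leaves when the rescaled number of departures reaches $d_i(u)+\ell_i(u)+o_P(1)$.

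The function $d_i$ is flat only at levels in $\hat\gamma_i\Z$. Call $u$ \emph{regular for $i$} if $d_i(u)+\ell_i(u)\notin\hat\gamma_i\Z$. At such points $\phi_i$ is continuous, and the rescaled departure time converges to $\phi_i(u)$, uniformly on compact sets of regular points. The other points form a closed set without inflow. This gives \eqref{eq:window} with $\hat\psi=\hat\gamma_i$ and $\cH=\cW_i$.

\emph{Path times.} Let $\Psi$ count the external customers with path $\pi$, each marked by the path time divided by $c(t)$. The preceding argument can be iterated if $u$ is regular for $i_1$, $\phi_{i_1}(u)$ is regular for $i_2$, and so on. We claim that this excludes only finitely many $u\in[0,4]$.

For the first queue this holds because $\hat\lambda_{i_1}>0$ makes $d_{i_1}+\ell_{i_1}$ strictly increasing. Suppose that, off a finite set, $\phi_{i_m}\circ\dots\circ\phi_{i_1}$ is strictly increasing with values in the interiors of visits to $Q_{i_m}$. On these visits $d_{i_{m+1}}+\ell_{i_{m+1}}$ is strictly increasing, as $p_{i_m,i_{m+1}}>0$. So only finitely many more points are excluded, and the next composition has the same properties. This proves the claim, and \eqref{eq:window} follows with $\cH=\cW_\pi$.

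\emph{Conclusion.} In all three cases $Y=cH_0$ under $\P_\Psi$. Moreover $\cY\ne0$ almost surely, because $\delta>0$ and $\ell_i(u)>0$ for almost every $u$ at which fluid enters $Q_i$. Let $f$ be Lipschitz with compact support and values in $[0,1]$. Let $\chi$ be Lipschitz with values in $[0,1]$ and zero near the origin. Then $F(z,h)=f(e^zh/y)\chi(h)$ has a Lipschitz constant independent of $y$. Apply Lemma~\ref{lem:sample} to this $F$ and to $1-\chi$, and let $\chi$ increase to $\one_{\{h\neq0\}}$. Uniform approximation of continuous $f$ then gives $Y\simeq c\cY$. By Lemma~\ref{lem:rates} we may replace $c$ by $V/\delta$. \qed

\paragraph{Step 6: The ends of visits.}
Let $\P^{(k)}$ be the Palm law at the ends of visits to $Q_k$, and $C$ the time until the next such end. Let $\P^{\sw}$ be the stationary law conditioned on the server switching.

\begin{lemma}\label{lem:ends}
\begin{enumerate}
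\item[(a)] $\eps\E^{(k)}[c]\to r$, $\ \eps\E^{(k)}|V-\delta c|\to0$ and $\eps\E^{(k)}|C-c|\to0$.
\item[(b)] For Lipschitz $g$ with compact support, $\E^{(k)}[\eps c\,g(\eps c)]-r\,\E g(\eps c)\to0$.
\item[(c)] Under $\P^{\sw}$ we have $V=V'+V''$, where $V'$ has law $\sum_k(r_k/r)\P^{(k)}(V\in\cdot)$ and $V''$ is tight. In particular, $\eps V$ is tight under $\P^\sw$. If the $R_k$ have finite variance, then $\eps\E^{\sw}[V]\to r\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A stay in $Q_i$ covers at most one end of a visit to $Q_k$. Whether it does is determined by the position of the server when the stay begins. The relevant positions run from the visit to $Q_i$ (gated), or the switch-over after it (exhaustive), up to and including the visit to $Q_k$. There are none if $i=k$ and $Q_i$ is exhaustive. Call this set $\mathcal S_{i,k}$. The definition of $\ell$ gives
\begin{equation}\label{eq:positions}
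\sum_{j:\ \text{visit $j$ is in }\mathcal S_{i,k}}\hat\rho_j\hat\gamma_{i,j}=\ell_i(s_k).
\end{equation}
Counting in two ways, $(\eps/r)\E^{(k)}[L_i]$ is the rate at which customers join $Q_i$ while the server is in $\mathcal S_{i,k}$. Apply Lemma~\ref{lem:sample} to the customers joining $Q_i$, now marked by the position of the server. It shows that this rate tends to \eqref{eq:positions}. Since $\bt\cdot\ell=\delta$, we get $\eps\E^{(k)}[c]\to r$. The second claim in (a) follows from \eqref{eq:VL}.

Next let $\Psi$ have an atom of mass $c(t)$ at each end of a visit to $Q_k$, with mark $C/c(t)$. We have just shown that its intensity tends to $1$. By Lemma~\ref{lem:local}, its rescaled version tends to unit atoms at the points $s_k+j$, with marks $1$. So \eqref{eq:window} holds with $\hat\psi=1$ and $\cH=1$. Lemma~\ref{lem:sample} with $F(z,h)=g(\eps e^z)$ gives (b). With $F(z,h)=(1-|h|)^+$ it gives $\eps\E^{(k)}(c-C)^+\to0$. As $\eps\E^{(k)}[C]=r$, this completes (a).

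Under $\P^\sw$ the current switch-over has type $k$ with probability $r_k/r$. Its duration is then a length-biased copy of $R_k$, independent of the state and workload at its beginning, which have law $\P^{(k)}$. Let $V''$ be the work that has arrived since. Given a duration $x$, its mean is at most a constant times $1+x$, by the linear bound on renewal functions. So $V''$ is tight, and it has bounded mean if all $\E[R_k^2]$ are finite.
\end{proof}

\section{Proof of the workload limits}\label{app:work}

By Theorem~\ref{th:avg}, the statements on the distribution of $Y$ in Theorems~\ref{th:fin} and~\ref{th:inf} follow from the corresponding ones for $V$. For Theorem~\ref{th:inf}(b), note that $V\simeq V_0$ implies $V\cY\simeq V_0\cY$, since $x\mapsto\E f(x\cY)$ is continuous and vanishes at infinity. Sums over $i$ run over $\cE$.

\paragraph{Step 1: A balance equation.}
Let $\iota(t)$ indicate that the server is switching, and let $\iota_0(t)$ indicate that $V_0(t)=0$. Both have mean $\eps$, by Lemma~\ref{lem:rates} and rate conservation for $V_0$. The difference $D=V-V_0\ge0$ is Lipschitz in time, with derivative $\iota-\iota_0$.

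Let $(V_*,\iota_*)$ be $(V,\iota)$ or $(V_0,\iota_0)$. For constants $\kappa_i\ge0$ and $\theta\in\R$ put
\[
Z=V_*-\sum_i\kappa_ia_i,\qquad \xi_i=\Bt_i-\kappa_iA_i,\qquad q_i=1-\E e^{\im\theta\xi_i}.
\]

\begin{lemma}\label{lem:bar}
Let $\theta\to0$, let the $\kappa_i$ be bounded, and let $h:\R\to[0,1]$ be continuously differentiable with $\sup|h'|\to0$. All of these may depend on $\rho$. Then
\begin{multline}\label{eq:bar}
\Big(\im\theta\big(1-\sum_i\kappa_i\big)+\sum_i\lambda_iq_i\Big)\E\big[e^{\im\theta Z}h(D)\big]\\
=\E\Big[e^{\im\theta Z}\big(\im\theta\,\iota_*h(D)+h'(D)(\iota-\iota_0)\big)\Big]+o\Big(\sum_i|q_i|\Big).
\end{multline}
\end{lemma}

\begin{proof}
Put $F=e^{\im\theta Z}h(D)$. Between external arrivals, $Z$ has slope $\iota_*-1+\sum_i\kappa_i$. At an external arrival to $Q_i$ it jumps by a copy of $\xi_i$, made up of the new customer's work and the new interarrival time. Both are independent of the value $F^-$ of $F$ just before the arrival. Rate conservation for $F$ therefore gives \eqref{eq:bar} without error term, except that $\lambda_iq_i$ multiplies the Palm mean of $F^-$ instead of $\E F$.

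Let $-\tau\le0$ be the last external arrival to $Q_i$ under $\P$. Its law is the Palm law biased by the length of the interarrival time that it starts. By independence, this bias does not affect what the arrival finds. So the Palm mean of $F^-$ equals $\E F^-(-\tau)$. From just before $-\tau$ until time $0$, the process $D$ changes by at most $\tau$, and $Z$ by at most
\[
\tau+I[-\tau,0]+\sum_j\kappa_j(\tau+a_j(0)).
\]
These quantities are tight. Hence $\E|F^-(-\tau)-F(0)|\to0$.
\end{proof}

We call $\kappa_i=\lambda_i\bt_i$ the \emph{standard choice}. Then $\sum_i\kappa_i=\rho$, and $\xi_i=\Bt_i-\hat\lambda_i\bt_i\hat A_i$ is centred with a fixed law. For $V_*=V$ and $h=1$, \eqref{eq:bar} reads
\begin{equation}\label{eq:dec}
\Big(\im\theta\eps+\sum_i\lambda_iq_i\Big)\E e^{\im\theta Z}=\im\theta\eps\,\E^\sw e^{\im\theta Z}+o\Big(\sum_i|q_i|\Big).
\end{equation}
Writing $e_X(\theta)=\E[e^{\im\theta X}-1-\im\theta X]$, we also have
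\begin{equation}\label{eq:q}
q_i=-e_{\Bt_i}(\theta)-e_{\hat A_i}(-\hat\lambda_i\bt_i\theta)+O(\theta^2).
\end{equation}
For any bounded $\kappa_i$, the difference $Z-V_*$ is tight under $\P$. This need not hold under $\P^\sw$.

\paragraph{Step 2: Proof of Theorem~\ref{th:fin}(a) and (b).}
By Lemma~\ref{lem:ends}(a), every sequence of loads has a subsequence along which $\eps c$ converges in distribution under each $\P^{(k)}$. By Lemma~\ref{lem:ends}(b), these limit laws agree on $(0,\infty)$, and hence everywhere. Let $G'$ have this law.

As $\hat A_i$ has finite variance, $\rho a_i$ has a fixed law with finite mean. For $x>0$ we get
\[
\P^\sw(\eps a_i>x)\le\eps^{-1}\P(a_i>x/\eps)\to0.
\]
With Lemma~\ref{lem:ends}(c), it follows that $\eps Z\dto\delta G'$ under $\P^\sw$. Take $\theta=\omega\eps$, $\omega\ne0$, in \eqref{eq:dec}. Since $\sum_i\lambda_iq_i=\sigma^2\theta^2/2+o(\theta^2)$,
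\[
\E e^{\im\omega\eps V}\to\frac{\E e^{\im\omega\delta G'}}{1-\im\omega\sigma^2/2}.
\]
So under $\P$ the variable $\eps c$ converges to $\Gamma'$, the sum of $G'$ and an independent exponential variable with mean $\sigma^2/(2\delta)$.

Lemma~\ref{lem:ends}(b) now gives $x\,\P(G'\in dx)=r\,\P(\Gamma'\in dx)$. The transform $\varphi(\omega)=\E e^{-\omega G'}$ therefore satisfies
\[
-\varphi'(\omega)=\frac{r\,\varphi(\omega)}{1+\omega\sigma^2/(2\delta)},\qquad\varphi(0)=1 .
\]
The only solution is the transform of $G$, and then $\Gamma'$ has the law of $\Gamma$. This proves (a). Part (b) follows from Lemma~\ref{lem:ends}(a), because passing from the end of a visit to the beginning of the next changes the cycle length and the workload by $O_P(1)$. \qed

\paragraph{Step 3: Proof of Theorem~\ref{th:fin}(c).}
Keep the standard choice and $V_*=V$, and let $f'(z)=\min(z^+,K)$. Then $f(Z)$ has integrable increments, and $\E f(z+\xi_i)-f(z)\le\E[\xi_i^2]/2$. Rate conservation gives
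\[
\eps\,\E f'(Z)\le\E[\iota f'(Z)]+\sigma^2/2\le\eps\,\E^\sw[V]+\sigma^2/2 .
\]
Let $K\to\infty$. As the $\E[a_i]$ are bounded, Lemma~\ref{lem:ends}(c) yields
\[
\limsup\eps\E[V]\le r\delta+\sigma^2/2=\delta\,\E[\Gamma].
\]
Together with (a), this shows that $\eps V$ is uniformly integrable along any sequence $\rho\uparrow1$. So is $\eps L$, because $\bt\cdot L\le\E[V\mid\Xi(0)]+\max_j\bt_j$. Thus $\eps\E[L_j]\to\E[\Gamma]\int_0^1\ell_j$.

Little's law gives $\E[L_j]=\gamma_j\E[W_j]$, and in the fluid model $\int_0^1\ell_j=\hat\gamma_j\E[\cW_j]$. So the mean of $\eps W_j$ converges to the mean of its limit, and $\eps W_j$ is uniformly integrable. Finally, the $m$-th stays of customers with path $\pi$ form a fixed positive fraction of all stays in $Q_{i_m}$. Their law is therefore at most a constant times that of $W_{i_m}$. Hence $\eps W_\pi$ is uniformly integrable too. \qed

\paragraph{Step 4: Proof of Theorem~\ref{th:inf}(a).}
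With heavy tails, the imaginary parts in the coefficient of \eqref{eq:bar} may cancel. We avoid this by making each $q_i$ real. As $\theta\to0$,
\[
\theta^{-1}\E\sin\big(\theta(\Bt_i-x\hat A_i)\big)\to\bt_i-x/\hat\lambda_i .
\]
So for small $\theta\neq0$ the left side vanishes at some $x_i\in[\hat\lambda_i\bt_i/2,\,2\hat\lambda_i\bt_i]$. We call $\kappa_i=\rho x_i$ the \emph{real choice}. It gives
\[
q_i\ge1-|\E e^{\im\theta\Bt_i}|\,|\E e^{\im\theta x_i\hat A_i}|\ge0 .
\]
If $X$ has infinite variance and $X'$ is an independent copy, Fatou's lemma shows that
\[
\theta^{-2}\big(1-|\E e^{\im\theta X}|^2\big)=\theta^{-2}\E[1-\cos\theta(X-X')]\to\infty .
\]
Hence $q:=\sum_i\lambda_iq_i$ satisfies $q/\theta^2\to\infty$. The coefficient in \eqref{eq:bar} has modulus at least $q$, and the error term is $o(q)$.

Take $h=1$ and $\theta=\omega\eps$ with $\omega\ne0$. We obtain
\[
|\E e^{\im\omega\eps V_*}|\le|\omega|\eps^2/q+o(1)\to0 .
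\]
Integrating against the standard normal density in $\omega$ gives $\E e^{-(\eps V_*)^2/2}\to0$. So both $\eps V$ and $\eps V_0$ tend to infinity in probability. \qed

\paragraph{Step 5: Proof of Theorem~\ref{th:inf}(b).}
We must show that $\E f(V/y)-\E f(V_0/y)\to0$ for any $y=y_\rho$ and any continuous $f$ with compact support. If $\eps y$ stays bounded, both terms tend to zero by Step 4. Passing to subsequences, we may thus assume $\eps y\to\infty$.

Fix $\eta,\omega>0$. Take $V_*=V_0$, $\theta=\omega/y$ and $h(x)=h_1(x/y)$, where $h_1$ is smooth and increases from $0$ on $(-\infty,\eta]$ to $1$ on $[2\eta,\infty)$. Rate conservation for $(D-\eta y)^+$ gives
\[
\E[\iota_0;D>\eta y]=\E[\iota;D>\eta y]\le p:=\eps\,\P^\sw(V>\eta y).
\]
The right side of \eqref{eq:bar} is therefore $O(p/y)+o(\sum_i|q_i|)$. We claim that
\begin{equation}\label{eq:gap}
\E\big[e^{\im\omega V_0/y}h(D)\big]\to0 .
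\end{equation}

Suppose first that the switch-over times have finite variance. Then $p=O(1/y)$ by Lemma~\ref{lem:ends}(c) and Markov's inequality. With the real choice we have $qy^2\to\infty$, and \eqref{eq:gap} follows.

Suppose next that the interarrival times have finite variance, so that some $\Bt_i$ does not. With the standard choice, $q_i=-e_{\Bt_i}(\theta)+O(\theta^2)$ by \eqref{eq:q}, and $\sum_i|e_{\Bt_i}(\theta)|/\theta^2\to\infty$. The numbers $\im\theta\eps$ and $-e_{\Bt_i}(\theta)$ all have nonnegative real and imaginary parts. The modulus of the coefficient in \eqref{eq:bar} is thus at least a constant times $\theta\eps+\sum_i|q_i|$. By Lemma~\ref{lem:ends}(c), $p=o(\eps)$. Again \eqref{eq:gap} follows.

By conjugation, \eqref{eq:gap} holds for $\omega<0$ too. Integrating as in Step 4 gives $\E[e^{-(V_0/y)^2/2}h(D)]\to0$. So
\[
\P(V_0\le Ky,\ V-V_0>2\eta y)\to0\qquad\text{for all }K,\eta>0.
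\]
As $V\ge V_0$, this implies $\E|f(V/y)-f(V_0/y)|\to0$. \qed

\paragraph{Step 6: Proof of Theorem~\ref{th:inf}(c).}
Use the standard choice with $V_*=V$, $y=y_\rho$ and $\theta=\omega/y$, and put $z=\im\omega\ne0$. Conditioning on the first routing step gives $e_{\Bt_j}=e_{B_j}+\sum_kp_{j,k}e_{\Bt_k}+O(\theta^2)$. Hence $\sum_i\hat\lambda_ie_{\Bt_i}=\sum_j\hat\gamma_je_{B_j}+O(\theta^2)$. For $X\ge0$,
\[
e_X(\theta)=z\int_0^\infty(e^{zx}-1)\,\P(X>xy)\,dx .
\]
By Karamata's theorem, the same expression with $\bar F(xy)$ in place of $\P(X>xy)$ is asymptotic to $k_\nu(-z)^\nu\bar F(y)$. Since $k_\nu\bar F(y)\sim\eps/y$ and $\eps y\to\infty$, \eqref{eq:q} gives $|q_i|=O(\eps/y)$ and
\[
\frac y\eps\sum_i\lambda_iq_i\to
\begin{cases}-(-z)^\nu&\text{if }\bar F=\bar F_B,\\ -z^\nu&\text{if }\bar F=\bar F_A.\end{cases}
\]
Under $\P^\sw$ we have $V/y\to0$ in probability, by Lemma~\ref{lem:ends}(c). Moreover,
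\begin{equation}\label{eq:res}
\P^\sw(\kappa_ia_i>xy)\le\frac{\P(\kappa_ia_i>xy)}{\eps}\le\frac{1}{\eps\hat\lambda_i\bt_i}\int_{xy}^\infty\bar F_A(u)\,du .
\end{equation}

If $\bar F=\bar F_B$, then \eqref{eq:res} tends to zero. So \eqref{eq:dec} gives $\E e^{zV/y}\to1/(1+(-z)^{\nu-1})$, as claimed.

If $\bar F=\bar F_A$, the upper limit of \eqref{eq:res} is $O(x^{1-\nu})$. Along a subsequence, $Z/y$ therefore converges under $\P^\sw$ to $-\Lambda'$ for some $\Lambda'\ge0$. By \eqref{eq:dec} and L\'evy's continuity theorem, $V/y\dto\Lambda\ge0$ under $\P$, where
\[
\E e^{z\Lambda}=\frac{\E e^{-z\Lambda'}}{1-z^{\nu-1}}\qquad(\operatorname{Re}z=0).
\]
Define $\Phi(z)=(1-z)\E e^{z\Lambda}$ for $\operatorname{Re}z\le0$, and $\Phi(z)=\E e^{-z\Lambda'}(1-z)/(1-z^{\nu-1})$ for $\operatorname{Re}z\ge0$. The only zero of the denominator is $z=1$, and it is cancelled by the numerator. So $\Phi$ is continuous, and analytic off the imaginary axis. By Morera's theorem it is entire. It is $O(1+|z|)$ everywhere and $o(z)$ on the positive real axis, so it equals the constant $\Phi(0)=1$. Thus $\Lambda$ is exponential with mean one, along every such subsequence. \qed

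\section{Proof for long paths}\label{app:long}

We derive two equations linking the workload to the elapsed time, and then solve them.

\paragraph{Preliminaries.}
Let the tagged customer arrive at time $0$. Exclude this customer from $L$, $V$ and the busy times $T_k$. Let $S(t)$ be the time in $(0,t]$ spent on switching or on the tagged customer. Then
\begin{equation}\label{eq:work}
V(t)=V(0)+I(0,t]-t+S(t).
\end{equation}
A customer's path is independent of the state found on arrival. As in the proof of Lemma~\ref{lem:bar}, this state has the law of the one found by the last external arrival to $Q_{i_1}$ before a fixed time. Its workload and queue lengths differ from the stationary ones by $O_P(1)$, and its residual times are tight. By Theorem~\ref{th:fin}, $\Gamma_\rho:=\eps V(0)/\delta\dto\Gamma$ and $|L(0)|=O_P(1/\eps)$.

Let $\tau_0=0$, and let $\tau_j$ be the $j$-th subsequent end of a visit to $Q_N$. The first service of the tagged customer is completed by time $\tau_2$, so
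\begin{equation}\label{eq:sandwich}
\tau_n\le W_\pi\le\tau_{n+2}.
\end{equation}
By \eqref{eq:even} we have $M=O(n)$, and the law of large numbers gives
\begin{equation}\label{eq:S}
\max_{j\le n+2}|S(\tau_j)-(r+\beta)j|=o_P(n).
\end{equation}
Put $m=n/\eps$. For $0\le s\le1$ and $x\ge0$ define
\[
\cT_\rho(s)=\frac{\tau_{\lfloor(n+2)s\rfloor}}{m},\qquad
X_\rho(s)=\frac\eps\delta V(\tau_{\lfloor(n+2)s\rfloor}),\qquad
\cB_\rho(x)=\frac{I(0,mx]-\rho mx}{\sqrt m}.
\]
Given the initial state, $I$ is a sum of independent renewal-reward processes with tight delays. By the functional central limit theorem for such processes, $(\Gamma_\rho,\cB_\rho)\dto(\Gamma,\sigma\cB)$, where $\cB$ is a standard Brownian motion independent of $\Gamma$.

Fix $K$. In the next step all estimates are uniform over times up to $\min(\tau_{n+2},Km)$.

\paragraph{Step 1: Two equations.}
From \eqref{eq:work} and \eqref{eq:S},
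\begin{equation}\label{eq:X}
\delta X_\rho(s)=\delta\Gamma_\rho+\eps n\big((r+\beta)s-\cT_\rho(s)+o_P(1)\big)+\sqrt{\eps n}\,\cB_\rho(\cT_\rho(s)).
\end{equation}
We show that also
\begin{equation}\label{eq:T}
\cT_\rho(s)=\int_0^sX_\rho(u)\,du+o_P(1).
\end{equation}

Both $n$ and $1/\eps$ are $o(m)$, so \eqref{eq:work} gives $V(t)=o_P(m)$. The arrivals in $(0,t]$ bring an amount $\hat\rho_kt+o_P(m)$ of work for $Q_k$. This differs from $T_k(t)$ by at most $V(0)+V(t)$. Hence
\begin{equation}\label{eq:busy}
T_k(t)=\hat\rho_kt+o_P(m).
\end{equation}
During a visit to one queue, the busy times of the others do not grow. So \eqref{eq:busy} forces every visit to have length $o_P(m)$. As $K$ is arbitrary, all jumps of $\cT_\rho$ up to and including its crossing of level $K$ are $o_P(1)$.

For any union $E\subset[0,Km]$ of $O(n)$ intervals, the number of external arrivals to $Q_i$ in $E$ is $\hat\lambda_i|E|+o_P(m)$, uniformly in $E$. To see this, cut time into blocks of length $l=\eps^{-1/2}$. The error is at most $O(nl)$ plus the sum, over all blocks, of the absolute deviation of the block's count from $\hat\lambda_il$. Given bounded initial delays, each deviation has mean $o(l)$, uniformly over the blocks, by the $L^1$ law of large numbers for renewal processes.

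With \eqref{eq:busy}, it follows that $\hat\rho_k\hat\gamma_{i,k}t+o_P(m)$ customers join $Q_i$ during visits to $Q_k$ before time $t$, and $o_P(m)$ during switch-overs. Now count stays as in Lemma~\ref{lem:ends}, using \eqref{eq:positions} with $k=N$:
\[
\sum_{j'=1}^{j}L_i(\tau_{j'})=\ell_i(0)\,\tau_j+o_P(m),\qquad\text{so}\qquad
\sum_{j'=1}^{j}\bt\cdot L(\tau_{j'})=\delta\tau_j+o_P(m).
\]
Each stay is counted at most once. So, given $|L(0)|\le m$, the sum of $|L(\tau_j)|$ over all $j\le n+2$ with $\tau_j\le Km$ has mean $O(m)$. By \eqref{eq:VL}, replacing $\bt\cdot L$ by $V$ in the last sum causes an error whose maximum has mean at most $\zeta\,O(m)+K_\zeta(n+2)$. As $\zeta$ is arbitrary, this error is $o_P(m)$. Dividing by $\delta m$ gives \eqref{eq:T}.

\paragraph{Step 2: The case $t_*<\infty$.}
By Skorokhod's representation we may assume that $(\Gamma_\rho,\cB_\rho)$ and the error terms converge almost surely. By \eqref{eq:X}, $X_\rho$ is bounded while $\cT_\rho\le K$. By \eqref{eq:T} and the bound on the jumps, every subsequence of the functions $\min(\cT_\rho,K)$ has a uniformly convergent subsequence. Until it reaches $K$, the limit is a nondecreasing solution of
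\begin{equation}\label{eq:ode}
\delta\cT'(s)=\delta\Gamma+t_*\big((r+\beta)s-\cT(s)\big)+\sigma\sqrt{t_*}\,\cB(\cT(s)),\qquad\cT(0)=0 .
\end{equation}
If $t_*=0$, then $\cT(s)=\Gamma s$.

If $t_*>0$, there is at most one nondecreasing solution (compare \cite{CPU}). Indeed, a solution cannot be constant on an interval, so it is strictly increasing. Suppose that $\cT_1>\cT_2$ at an interior point. For small $h>0$, the function $\cT_2(\cdot+h)$ starts above $\cT_1$ and meets it later. At the first meeting point $s$ we have $\cT_2'(s+h)\le\cT_1'(s)$. But \eqref{eq:ode} gives $\delta\cT_2'(s+h)-\delta\cT_1'(s)=t_*(r+\beta)h>0$, a contradiction.

Now let $X$ be the diffusion of Theorem~\ref{th:long}, and put $\cT(s)=\int_0^sX(t_*u)\,du$. The martingale $\int_0^{t_*s}\sqrt X\,d\mathsf B$ has quadratic variation $t_*\cT(s)$. By the Dambis--Dubins--Schwarz theorem, it equals $\sqrt{t_*}\,\cB(\cT(s))$ for a Brownian motion $\cB$ independent of $\Gamma$. So this $\cT$ solves \eqref{eq:ode}. The unique solution thus exists on $[0,1]$ almost surely and has this law. On $\{\cT(1)<K\}$ we get $\cT_\rho\to\cT$ uniformly. Letting $K\to\infty$ and using \eqref{eq:sandwich} gives $\eps W_\pi/n\dto\cT(1)$.

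\paragraph{Step 3: The case $t_*=\infty$.}
Take $K>r+\beta$ and divide \eqref{eq:X} by $\eps n$:
\[
0\le\frac{\delta X_\rho(s)}{\eps n}=(r+\beta)s-\cT_\rho(s)+o_P(1).
\]
As its jumps are small, $\cT_\rho$ stays below $K$ with probability tending to one. By \eqref{eq:T}, the integral of the middle term over $[0,1]$ tends to zero. Since $\cT_\rho$ is monotone, $\cT_\rho(s)\to(r+\beta)s$ uniformly in probability. Now \eqref{eq:sandwich} completes the proof. \qed

\section{Existence of a steady state}\label{app:exist}

\begin{proposition}
If $\rho<1$ and the interarrival distributions have no atoms, then $\Xi$ has an invariant law.
\end{proposition}

\begin{proof}
Start with an empty network and independent stationary arrival streams. Let $\Pi_T$ be the law of $\Xi(t)$ with $t$ uniform on $[0,T]$. Here $\rho$ is fixed and $T\to\infty$.

\emph{Tightness.} The mean numbers of stays, services and switch-overs begun in $[0,T]$ are $O(T)$. Hence the residual times are tight under $\Pi_T$. Each stay covers at most $N$ ends of visits. By \eqref{eq:VL}, the sum of $V$ over all ends of visits in $[0,T]$ thus has mean $O(T)$.

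Let $S_K(s,t]$ be the time in $(s,t]$ during which the server switches and $V>K$. The switch-overs that begin with $V>K/2$ have mean total length $O(T/K)$. Those during which more than $K/2$ work arrives have mean total length $O(T)\sum_k\E[R_k\min\{1,(1+R_k)/K\}]$. So $\E S_K(0,T]\le\zeta_KT$, where $\zeta_K\to0$ as $K\to\infty$.

Call $t\le T$ bad if $S_K(s,t]>\eps(t-s)/2$ for some $s\in[0,t)$. By the one-sided Hardy--Littlewood maximal inequality, the bad times have mean measure at most $2\zeta_KT/\eps$. For any other $t$, going back to the last time at which $V\le K$ gives
\[
V(t)\le K+\sup_{s\le t}\big(I[s,t]-(1-\eps/2)(t-s)\big).
\]
If the input is extended to the whole time axis, this supremum is finite and its law does not depend on $t$. So $V$ is tight under the time averages, and by \eqref{eq:VL} so is $L$.

\emph{Invariance.} Let $\Pi$ be a weak limit point of $\Pi_T$. Fix $t>0$ and a bounded continuous $f$, and put $f_t(x)=\E[f(\Xi(t))\mid\Xi(0)=x]$. Since $\int(f_t-f)\,d\Pi_T\to0$, it suffices to show that $f_t$ is continuous $\Pi$-almost everywhere.

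Every event time is an initial residual time plus one of countably many finite sums of later interarrival, service or switch-over times. The function $f_t$ is continuous at $x$ unless, with positive probability, two such times belonging to different residuals coincide, or one of them equals $0$ or $t$. A distribution has countably many atoms. So the discontinuities lie in countably many sets $\{a_i=v\}$ and $\{a_i-a_j=v\}$, with $i\ne j$ in $\cE\cup\{0\}$.

Counting services and switch-overs gives $\Pi_T(|a_0-v|<\zeta)=O(\zeta)$. Each of the other sets involves some $a_i$ with $i\in\cE$. Given the age $e$ of that stream and the other coordinates, $a_i$ is distributed as $A_i-e$ conditioned on $A_i>e$. The law of $e$ is fixed, and the distribution function of $A_i$ is uniformly continuous. So the $\Pi_T$-measure of the open $\zeta$-neighbourhood of such a set tends to zero with $\zeta$, uniformly in $T$. By the portmanteau theorem, all these sets are $\Pi$-null.
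\end{proof}

\end{document}
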